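# Perfect Fairness at Every Privacy Level in Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker uses the scores of a pre-trained model to select $m$ of $n$ applicants. Khalili, Zhang, Abroshan and Sojoudi gave sufficient conditions under which the exponential mechanism satisfies equal opportunity between two groups at *some* privacy level. We give a necessary and sufficient condition for perfect fairness to be compatible with nontrivial accuracy, for any number of groups. Under this condition, a transformation of the scores makes the exponential mechanism perfectly fair at *every prescribed* privacy level. We then study the best accuracy over all perfectly fair, $\epsilon$-differentially private algorithms. A linear program with one variable per score determines the best improvement over random selection within a factor of two for all parameters. For a fixed distribution, privacy level and ratio $m/n$, its relative error is $e^{-\Theta(n)}$, except in one explicitly described case, where it is $\Theta(n^{-1/2})$. No exponential mechanism with additive scores attains the exponential rate.

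## 1 Introduction

Hiring, lending and admission decisions are often based on learned scores, and the number of positions is usually fixed. Such decisions raise two concerns. Qualified applicants from different groups may have different chances of success, which violates *equal opportunity* (Hardt et al. 2016). The list of successful applicants may also reveal personal information, which *differential privacy* (Dwork et al. 2006) is designed to limit.

Khalili et al. (2021a) showed that the exponential mechanism can sometimes address both concerns. Their main result (Theorem 1 there, extended to $m>1$ in their Theorem 5) concerns two groups. Suppose that the qualified members of one group have the higher mean score, while taking the top $m$ scores favors the qualified members of the other. Then the mechanism is perfectly fair at some privacy level $\epsilon_o>0$. The distribution dictates this level, which is $10.35$ or $22.47$ in their FICO experiments. The result does not say how close the accuracy is to the best possible.

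In this paper we keep their model, let the decision-maker choose $\epsilon$, and compare against all private selection algorithms.

**Related work.** The closest later work is Khalili et al. (2021b). It obtains perfect fairness through a linear program, but it treats an unlimited stream of applicants, uses a different fairness notion, and protects only the group attribute. Hardt et al. (2016) introduced linear programs for equal-opportunity post-processing. Cummings et al. (2019), Jagielski et al. (2019) and Xue and Yu (2026) study fair classification with private training data and no fixed number of positions. Bachmat and Livni Navon (2026) study fairness under limited resources, and Jacobsen and Kohli (2026) bound the efficiency of private aid allocation. Goldberg et al. (2026) design near-optimal selection lotteries under a Lipschitz condition in place of differential privacy. We know of no earlier determination of the optimal accuracy in the model of Khalili et al. (2021a).

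Several of our tools are known. We describe an algorithm by its reduced form, as in auction theory (Border 1991). Lemma 1 adapts the convex duality behind maximum-entropy sampling (Chen et al. 1994). Lemma 2 is an instance of the extremality of randomized response (Warner 1965; Kairouz et al. 2015). Our lottery for $m=1$ is a variant of permute-and-flip (McKenna and Sheldon 2020). Those authors also observe that the privacy constraints cannot all be tight, and our lower bound quantifies this obstruction in the present model. The binomial constant in Theorem 4 is of the kind found in correlation gaps and contention resolution (Yan 2011; Kashaev and Santiago 2021).

**Main contributions.**

- We replace the sufficient conditions of Khalili et al. (2021a) by a necessary and sufficient one, valid for every $\epsilon>0$ and any number of groups (Theorem 1). Under their conditions, an increasing transformation of the scores suffices (Corollary 1).
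- We give explicit perfectly fair, private algorithms that attain at least half of the optimal improvement over random selection for all parameters (Theorem 4).
- We determine the order of the gap between the optimum and a linear program, with matching upper and lower bounds (Theorems 2 and 5). The main technical step is an algorithm that fills exactly $m$ positions under pure differential privacy with exponentially small loss (Lemma 4).
- We show that the exponential mechanism cannot match this accuracy (Theorem 3).

Section 2 gives the model. Section 3 treats feasibility and the optimal accuracy for one position, and Section 4 treats several positions. Section 5 works through an example and Section 6 concludes. The proofs are in the appendix.

## 2 Model

Applicant $i\in\{1,\dots,n\}$ has a score $R_i$, a group $A_i\in\{0,\dots,K-1\}$ with $K\ge2$, and a hidden qualification state $Y_i\in\{0,1\}$. The triples are i.i.d. copies of $(R,A,Y)$. As in Khalili et al. (2021a), their distribution $\mathsf F$ is known and the scores lie in a finite set $\mathcal R=\{\rho_1<\dots<\rho_{n'}\}$, $n'\geq 2$.

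Let $f_R$ be the probability mass function (PMF) of $R$, and assume $f_{\min}=\min_\rho f_R(\rho)>0$. Let $f^a$ be the PMF of $R$ given $A=a,Y=1$, and let $f^-$ be its PMF given $Y=0$. These conditioning events are assumed to have positive probability.

**Selection procedure.** Fix $1\le m<n$ and put $\alpha=m/n$. An algorithm $\mathscr M$ is a randomized map from score vectors $r\in\mathcal R^n$ to sets of exactly $m$ applicants. Write $P_i(r)=\Pr\{i\in\mathscr M(r)\}$ and $\mathbf R=(R_1,\dots,R_n)$. The *profile* of $\mathscr M$ is
$$q(\rho)=\frac1n\sum_{i=1}^n E\{P_i(\mathbf R)\mid R_i=\rho\}.$$
For a function $h$ on $\mathcal R$ we abbreviate $E\{h(R)\}$ to $Eh$. Every profile has $Eq=\alpha$. An algorithm is *symmetric* if it commutes with permutations of the applicants.

### 2.1 Differential privacy

**Definition 1.** $\mathscr M$ is *$\epsilon$-differentially private* ($\epsilon$-DP) if $\Pr\{\mathscr M(r)=S\}\le e^\epsilon\Pr\{\mathscr M(r')=S\}$ for every set $S$ and all $r,r'$ that differ in one coordinate.

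The whole selected set is thus treated as public. Throughout, $\epsilon>0$ and
$$\lambda=e^\epsilon,\qquad p_-=\frac1{1+\lambda},\qquad p_+=\frac{\lambda}{1+\lambda},\qquad \tau=p_+-p_-.$$

### 2.2 Selection by the exponential mechanism

For a transformation $g:\mathcal R\to[0,1]$, the mechanism $\mathscr B_{\epsilon,g}$ selects $S$ with probability proportional to $\exp\{\frac\epsilon2\sum_{j\in S}g(r_j)\}$. It is $\epsilon$-DP (McSherry and Talwar 2007). Khalili et al. (2021a) study $g(\rho)=\rho$.

### 2.3 Fairness metric

**Definition 2.** $\mathscr M$ is *perfectly fair* if, for each $i$, the probability $\Pr\{i\in\mathscr M(\mathbf R)\mid A_i=a,Y_i=1\}$ does not depend on $a$.

Call $h:\mathcal R\to\mathbb R$ *balanced* if $\sum_\rho h(\rho)f^a(\rho)$ does not depend on $a$. Given $R_i$, the output is independent of $(A_i,Y_i)$. Hence a perfectly fair algorithm has a balanced profile, and a symmetric algorithm with a balanced profile is perfectly fair.

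### 2.4 Accuracy metric

**Definition 3.** The *accuracy* $\theta$ is the expected fraction of selected applicants who are qualified. The *gain* is $\theta-\Pr\{Y=1\}$, the improvement over uniformly random selection.

Since $\theta=E\{Yq(R)\}/\alpha$, the gain equals $G(q):=\operatorname{Cov}(Y,q(R))/\alpha$.

## 3 Analysis

### 3.1 Fairness-Privacy Trade-off

The first lemma says that transforming the scores can move the profile of the exponential mechanism in any prescribed direction.

**Lemma 1.** *Let $h$ be nonconstant with $Eh=0$, and let $t^*$ be the largest $t$ for which $\alpha+th$ is the profile of some algorithm. For every $\epsilon>0$ there are $t_\epsilon>0$ and $g$, with $\min g=0$ and $\max g=1$, such that $\mathscr B_{\epsilon,g}$ has profile $\alpha+t_\epsilon h$. The functions $g$ and $h$ order the scores in the same way, and $t_\epsilon\to t^*$ as $\epsilon\to\infty$.*

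**Theorem 1.** *For all $n>m\ge1$, $K\ge2$ and $\epsilon>0$, the following are equivalent:*

1. *$f^-$ is not a linear combination of $f^0,\dots,f^{K-1}$.*
2. *Some perfectly fair algorithm, private or not, has positive gain.*
3. *For some $g$, the mechanism $\mathscr B_{\epsilon,g}$ is perfectly fair and has positive gain.*

*When these hold, $g$ can be chosen for each $\epsilon$ so that the accuracy converges, as $\epsilon\to\infty$, to that of the best perfectly fair non-private algorithm.*

Privacy therefore never decides whether useful fair selection is possible. Condition 1 holds for almost every $\mathsf F$ once there are more scores than groups.

A decision-maker may also require that a higher score never hurts an applicant. The next result says when this is possible for two groups.

**Corollary 1.** *Let $K=2$ and $\epsilon>0$. A strictly increasing $g$ that makes $\mathscr B_{\epsilon,g}$ perfectly fair exists if and only if the distribution functions of $f^0$ and $f^1$ coincide or cross. They cross under the hypotheses of Theorems 1 and 5 of Khalili et al. (2021a). The gain is positive if $\Pr\{Y=1\mid R=\rho\}$ is nondecreasing and nonconstant in $\rho$.*

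Here "cross" means that the difference takes both signs. Section 5 shows that the transformation cannot be omitted.

### 3.2 Accuracy-Privacy Trade-off

From now on we assume the conditions of Theorem 1, since otherwise random selection is optimal among fair algorithms. Let $\mathcal Q_\epsilon$ be the polytope of functions $q$ with $Eq=\alpha$ and
$$q(\rho)\le\lambda q(\rho'),\qquad 1-q(\rho)\le\lambda\,(1-q(\rho'))\qquad\text{for all }\rho,\rho'.$$
Our benchmark is the linear program
$$L(\epsilon)=\max\{G(q):\ q\in\mathcal Q_\epsilon,\ q\text{ balanced}\}.\tag{1}$$
It depends on $n$ and $m$ only through $\alpha$.

Call $\phi:\mathcal R\to[0,1]$ *normalized* if $\min\phi=0$ and $\max\phi=1$. For such $\phi$ define
$$\psi=p_-+\tau\phi,\qquad \beta=E\psi,\qquad q_\phi=\alpha+\min\Big\{\frac\alpha\beta,\frac{1-\alpha}{1-\beta}\Big\}(\psi-\beta).\tag{2}$$

**Lemma 2.** *The profile of every $\epsilon$-DP algorithm lies in $\mathcal Q_\epsilon$, and so does every $q_\phi$. Every nonconstant $q\in\mathcal Q_\epsilon$ equals $\alpha+t(q_\phi-\alpha)$ for some $0<t\le1$, where $\phi=(q-\min q)/(\max q-\min q)$.*

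By Theorem 1 and Lemma 2, $L(\epsilon)>0$. Every solution of (1) therefore has the form $q_\phi$ with $\phi$ balanced, and we call such a $\phi$ *optimal*. Define $\delta_{n,m}\in[0,1]$ by
$$\max\{\text{gain of }\mathscr M:\ \mathscr M\text{ perfectly fair and }\epsilon\text{-DP}\}=(1-\delta_{n,m})\,L(\epsilon).$$

Our first algorithm is the *lottery* with pass probability $p:\mathcal R\to[0,1]$. Each applicant $i$ passes independently with probability $p(r_i)$. Those who pass are listed first and the others after them, each class in uniformly random order. The first $m$ are selected.

**Lemma 3.** *Let $\mu=Ep\in(0,1)$ and $N\sim\mathrm{Bin}(n-1,\mu)$. The lottery has profile*
$$\alpha+(1-\ell(\mu))\frac\alpha\mu(p-\mu),\qquad\text{where}\quad \ell(\mu)=\frac1\alpha E\Big\{\frac{(m-N)^+}{n-N}\Big\}\le\Pr\{N\le m-1\}.$$
*The function $\ell$ is nonincreasing, and $\ell(\alpha)=\kappa_{n,m}:=\binom nm\alpha^m(1-\alpha)^{n-m}$.*

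For one position, the lottery is exponentially close to optimal.

**Theorem 2.** *For all $n\ge2$ and $\epsilon>0$,*
$$\big[(1-e^{-\epsilon})f_{\min}\big]^{n-1}\le\delta_{n,1}\le\big[(1-e^{-\epsilon})(1-f_{\min})\big]^{n-1}.$$
*The upper bound is guaranteed by the lottery with $p=\psi/p_+$ for an optimal $\phi$. The lower bound holds for every $\delta_{n,m}$.*

With ten applicants and $\epsilon=1$, for instance, the lottery obtains more than $98\%$ of the optimal gain for every $\mathsf F$. The exponential mechanism does not have such a rate.

**Theorem 3.** *For all $n>m\geq1$:*

1. *A perfectly fair $\mathscr B_{\epsilon,g}$ has gain at most $L(\epsilon/2)\le L(\epsilon)/(1+e^{-\epsilon/2})$.*
2. *For any $\epsilon'>0$, if $\mathscr B_{\epsilon',g}$ is perfectly fair and $\epsilon$-DP, then its gain is at most $(1-c\min\{\alpha,1-\alpha\})L(\epsilon)$, where $c=\tau^2f_{\min}^2/(4\lambda(\lambda-1))$.*

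Part 1 reflects the familiar factor of two in the usual calibration. Part 2 shows that recalibration does not remove the problem. The relative loss is at least of order $1/n$ for one position, and at least a constant when $m/n$ is fixed.

## 4 Choosing more than one applicant

Say that an algorithm *implements $\phi$ with loss $\delta$* if it is symmetric and $\epsilon$-DP and its profile is exactly $\alpha+(1-\delta)(q_\phi-\alpha)$. For an optimal $\phi$, such an algorithm is perfectly fair and has gain $(1-\delta)L(\epsilon)$.

**Theorem 4.** *For every normalized $\phi$, the lottery with $p=\psi$ implements $\phi$ with loss at most*
$$\min\Big\{\kappa_{n,m},\ 2\sqrt{\frac{1+e^\epsilon}{n-1}}\Big\},\qquad\text{and}\qquad\kappa_{n,m}\le\frac12.$$
*The same bound therefore holds for $\delta_{n,m}$. Moreover, the supremum of $\delta_{n,m}$ over $\mathsf F$ and $\epsilon$ equals $\kappa_{n,m}$.*

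When $\beta=\alpha$, the lottery loses exactly $\kappa_{n,m}$, which has order $n^{-1/2}$ for fixed $\alpha$. The loss arises because the number of applicants who pass fluctuates around $m$.

To avoid it, we hold some applicants with intermediate values of $\phi$ in a *reserve* and let them absorb the fluctuation. This resembles the middle tier of a partial lottery (see Goldberg et al. 2026). The difficulty is that privacy must hold on every input, including inputs where the reserve is too small, although the applicants outside the reserve already use the whole privacy budget. The next lemma overcomes this.

**Lemma 4 (Reserve algorithm).** *Let $\phi$ be normalized with $w:=2E\min\{\phi,1-\phi\}>0$. Then $\phi$ can be implemented with loss at most*
$$\frac{256\,n}{\tau^2w^2}\exp\Big\{-\frac{\tau^2w^2n}{2^{13}}\Big\}.$$

Call a set of scores balanced if its indicator function is balanced.

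**Theorem 5.** *Fix $\mathsf F$ and $\epsilon$.*

1. *If $\emptyset$ and $\mathcal R$ are the only balanced sets, there are $c,C>0$ such that $e^{-Cn}\le\delta_{n,m}\le e^{-cn}$ for all $n>m\ge1$.*
2. *For general $\mathsf F$, fix a rational $\alpha\in(0,1)$ and let $n\to\infty$ with $m=\alpha n$. If (1) has a unique solution and that solution takes only the values $p_-$ and $p_+$, then $\delta_{n,m}=\Theta(n^{-1/2})$. In every other case $\delta_{n,m}=e^{-\Theta(n)}$.*

The hypothesis of part 1 excludes finitely many linear coincidences among the $f^a$, so it holds for almost every $\mathsf F$. The exceptional case in part 2 does occur. An example is $R=Y$ with $\Pr\{Y=1\}=\alpha=1/2$.

## 5 Numerical Example

Take $n=10$, $m=1$, $\mathcal R=\{0,\frac12,1\}$ and $\Pr\{Y=1\}=\frac12$. Let two groups be equally represented among qualified applicants, with
$$f^0=(0.1,\,0.2,\,0.7),\qquad f^1=(0,\,0.6,\,0.4),\qquad f^-=(0.75,\,0.2,\,0.05).$$
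Then $f_R=(0.4,0.3,0.3)$. The untransformed exponential mechanism favors group $0$ at every $\epsilon>0$ (see the appendix). The two distribution functions cross, however, so Corollary 1 gives a fair increasing transformation at every $\epsilon$.

The balanced functions are spanned by the constants and $\phi=(0,\frac34,1)$. We have $E\phi=0.525$ and $\operatorname{Cov}(Y,\phi(R))=0.1625$, so
$$L(\epsilon)=\frac{0.1625\,(\lambda-1)}{1+0.525\,(\lambda-1)}.$$
Table 1 evaluates this formula and Lemma 3.

| $e^\epsilon$ | Upper bound for fair $\mathscr B_{\epsilon,g}$ | Lottery of Theorem 2 | Upper bound for all fair $\epsilon$-DP algorithms |
|---|---|---|---|
| 2 | 0.5553 | 0.6066 | 0.6066 |
| 4 | 0.6066 | 0.6893 | 0.6893 |
| 16 | 0.6893 | 0.7745 | 0.7746 |

*Table 1: Accuracy under perfect fairness, rounded to four places. Random selection has accuracy $0.5$.*

## 6 Conclusion

Whenever perfectly fair selection can beat random selection, it can do so at every privacy level. A small linear program gives the optimal accuracy, with an exponentially small error for almost every distribution. The results rely on a known distribution with finitely many scores. The constants in Lemma 4 are not optimized, so Theorems 2 and 4 give the useful guarantees for small pools.

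## Appendix

### Proofs

We often use *complementation*. Reporting the rejected applicants in place of the selected ones preserves privacy. It replaces $m$ by $n-m$, and it replaces each of $\alpha,q,\phi,\psi,\beta,q_\phi$ by one minus itself. It maps lotteries to lotteries and exponential mechanisms to exponential mechanisms. When bounding a loss, or the number $t$ of Lemma 2, we may therefore assume $\alpha\le\beta$. In that case $q_\phi=(\alpha/\beta)\psi$.

**Proof of Lemma 1.** For $u:\mathcal R\to\mathbb R$, select $S$ with probability proportional to $\exp\sum_{j\in S}u(r_j)$, and let $q^u$ be the resulting profile. Then
$$P_i(r)=\frac{e^{u(r_i)}}{e^{u(r_i)}+J},\tag{3}$$
where $J>0$ depends only on $u$ and the other scores. Hence $q^u$ and $u$ order the scores in the same way.

Let $U=\{u:Eu=0\}$, with inner product $\langle u,v\rangle=E(uv)$. On $U$ define
$$\Phi(u)=\frac1nE\log\sum_{|S|=m}\exp\sum_{j\in S}u(R_j),\qquad \Lambda(u)=\frac1nE\max_{|S|=m}\sum_{j\in S}u(R_j).$$
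Differentiation gives $\nabla\Phi(u)=q^u-\alpha$. The second derivative in direction $v$ is $\frac1nE\operatorname{Var}(\sum_{j\in S}v(R_j)\mid\mathbf R)$. This is positive for $v\in U\setminus\{0\}$, because $v(R_1)\ne v(R_2)$ with positive probability and every $S$ can be selected. Thus $\nabla\Phi$ is injective. By the inverse function theorem it is a homeomorphism onto an open set $\Omega\subseteq U$, and $\nabla\Phi(0)=0$.

The profiles form a compact set that contains $\alpha+\Omega$. It follows that $0<t^*<\infty$ and $t^*h\notin\Omega$.

Every profile $q$ satisfies $\Lambda(u)\ge\langle u,q-\alpha\rangle$. In particular $\Lambda(u)\ge t^*\langle u,h\rangle$. Since $\Omega$ contains a ball about $0$, also $\Lambda(u)\ge c\|u\|$ for some $c>0$. As $\Phi\ge\Lambda$, for $0\le t<t^*$ we get
$$\Phi(u)-t\langle u,h\rangle\ge(1-t/t^*)\,c\,\|u\|.$$
The left side therefore has a minimizer $u_t$, and $\nabla\Phi(u_t)=th$.

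The path $u_t$ is continuous and starts at $0$. It is unbounded as $t\uparrow t^*$, since a limit point would give $t^*h\in\Omega$. On $U$, the range $\max u-\min u$ is a norm. Hence $u_t$ has range $\epsilon/2$ at some $t_\epsilon\in(0,t^*)$. Take $g=\frac2\epsilon(u_{t_\epsilon}-\min u_{t_\epsilon})$. Finally, $u_t$ is bounded on compact subintervals of $[0,t^*)$, so $t_\epsilon\to t^*$. ∎

**Proof of Theorem 1.** Let $f^+$ be the PMF of $R$ given $Y=1$. It is a convex combination of the $f^a$, and
$$\operatorname{Cov}(Y,h(R))=\Pr\{Y=0\}\Pr\{Y=1\}\sum_\rho h(\rho)\big(f^+(\rho)-f^-(\rho)\big).$$
The balanced functions form the annihilator of $V=\operatorname{span}\{f^a-f^0\}$. A balanced $h$ with positive covariance therefore exists exactly when $f^-\notin f^++V$. This set is the affine hull of the $f^a$. Since all PMFs sum to one, the condition is statement 1.

Clearly 3 implies 2. Taking $h$ to be the profile shows that 2 implies 1. Under 1, center a balanced $h$ with positive covariance and apply Lemma 1 to obtain 3.

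By compactness there is a best perfectly fair algorithm, say with profile $q$. Apply Lemma 1 to $h=q-\alpha$, for which $t^*\ge1$. The resulting mechanisms are perfectly fair, so their gains $t_\epsilon G(q)$ are at most $G(q)$. These gains tend to $t^*G(q)\ge G(q)$, which proves the last claim. ∎

**Proof of Corollary 1.** By (3) and Lemma 1, the required $g$ exists exactly when some strictly increasing $h$ is balanced. Let $F^a$ be the distribution function of $f^a$. Summation by parts gives
$$\sum_\rho h(\rho)\big(f^0(\rho)-f^1(\rho)\big)=\sum_{k<n'}\big(h(\rho_{k+1})-h(\rho_k)\big)\big(F^1(\rho_k)-F^0(\rho_k)\big).$$
Positive increments can make this vanish exactly when $F^1-F^0$ is identically zero or takes both signs.

The hypotheses of Khalili et al. say that the left side has opposite signs for two nondecreasing functions: the identity, and the profile of the top-$m$ rule. This forces a crossing.

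For the last claim, a strictly increasing function of $R$ and a nondecreasing nonconstant function of $R$ have positive covariance. ∎

**Proof of Lemma 2.** Apply Definition 1 to the events that $i$ is selected and that $i$ is rejected. Averaging over $i$ and over the other scores, which are independent of $R_i$, gives the first claim.

A nonconstant $q$ with $Eq=\alpha$ and normalization $\phi$ has the form $\alpha+c(\psi-\beta)$ with $c>0$. Since $p_+=\lambda p_-$,
$$\lambda\min q-\max q=(\lambda-1)(\alpha-c\beta),$$
$$\lambda(1-\max q)-(1-\min q)=(\lambda-1)\big(1-\alpha-c(1-\beta)\big).$$
Thus $q\in\mathcal Q_\epsilon$ exactly when $c\le\min\{\alpha/\beta,(1-\alpha)/(1-\beta)\}$. ∎

We record two consequences for $q=\alpha+t(q_\phi-\alpha)$. If $q$ is balanced, then $G(q)\le tL(\epsilon)$. If $\alpha\le\beta$, $\phi(\rho)=1$ and $\phi(\rho')=0$, then
$$\lambda q(\rho')-q(\rho)=(\lambda-1)(1-t)\alpha.\tag{4}$$

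**Proof of Lemma 3.** Let $x_1$ and $x_0$ be the probabilities that an applicant is selected after passing and after failing. They do not depend on that applicant's score, so the profile is $x_0+(x_1-x_0)p$. We have $x_0=\alpha\ell(\mu)$ and $\mu x_1+(1-\mu)x_0=\alpha$. These give the formula.

The quantity $(m-j)^+/(n-j)$ is nonincreasing in $j$ and is at most $\alpha\mathbf 1\{j\le m-1\}$. This proves the bound and the monotonicity.

Let $B\sim\mathrm{Bin}(n,\alpha)$ have PMF $b_j$, with $b_{-1}=0$. Summing the identity $(m-j)b_j=\alpha(n-j)b_j-\alpha(n-j+1)b_{j-1}$ over $0\le j\le m$ gives de Moivre's formula
$$E(m-B)^+=m(1-\alpha)\kappa_{n,m}.\tag{5}$$
When $\mu=\alpha$, the left side is the expected number of applicants who fail and are selected. That number is $n(1-\alpha)x_0$, so $\ell(\alpha)=\kappa_{n,m}$. ∎

**Proof of Theorem 2.** *Privacy of the lottery.* Here $m=1$ and $p=\psi/p_+$ takes values in $[1/\lambda,1]$. Consider the probability that $i$ is selected. As a function of $r_i$, it is affine in $p(r_i)$ with nonnegative coefficients. It therefore changes by a factor of at most $\lambda$.

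Now vary $r_j$ for some $j\ne i$. Write $p_i=p(r_i)$, and let $N$ count the applicants other than $i,j$ who pass. Given that $j$ passes or fails, respectively, $i$ is selected with probability
$$x=p_iE\frac1{N+2},\qquad y=p_iE\frac1{N+1}+(1-p_i)\frac{\Pr\{N=0\}}n.$$
Since $n\ge2$, we have $\Pr\{N=0\}/n\le x/p_i$. Hence $x\le y\le2x+(1-p_i)x/p_i\le(\lambda+1)x$. Whatever $r_j$ is, the selection probability lies between $x$ and $x/\lambda+(1-1/\lambda)y\le\lambda x$.

*Upper bound.* By Lemma 3 the profile is balanced. Also $\frac\alpha\mu(p-\mu)=\frac\alpha\beta(\psi-\beta)$, which is $q_\phi-\alpha$ multiplied by a factor of at least one. The gain is therefore at least $(1-(1-\mu)^{n-1})L(\epsilon)$. Finally, $1-\mu=(1-1/\lambda)(1-E\phi)$ and $E\phi\ge f_{\min}$.

*Lower bound, for any $m$.* Take a perfectly fair $\epsilon$-DP algorithm with positive gain, and write its profile as in Lemma 2. It suffices to bound $1-t$ from below. Assume $\alpha\le\beta$ and take $\rho,\rho'$ as in (4). Privacy gives
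$$\sigma_i(r_{-i}):=\lambda P_i(\rho',r_{-i})-P_i(\rho,r_{-i})\ge0,$$
and (4) gives $\sum_iE\sigma_i=(\lambda-1)(1-t)m$.

Let $\nu$ be the signed measure with mass $\lambda/(\lambda-1)$ at $\rho'$ and mass $-1/(\lambda-1)$ at $\rho$. Its total mass is one, and $|\nu|\le f_R/z$ pointwise, where $z=(1-1/\lambda)f_{\min}$. Integrate the identity $\sum_iP_i=m$ against $\nu^{\otimes n}$:
$$m=\frac1{\lambda-1}\sum_i\int\sigma_i\,d\nu^{\otimes(n-1)}\le\frac{z^{-(n-1)}}{\lambda-1}\sum_iE\sigma_i=z^{-(n-1)}(1-t)\,m.$$
Thus $1-t\ge z^{n-1}$. ∎

**Proof of Theorem 3.** 1. Put $x=e^{\epsilon/2}$. By (3), changing $r_i$ changes both $P_i$ and $1-P_i$ by a factor of at most $x$. The profile therefore lies in $\mathcal Q_{\epsilon/2}$, which gives the first inequality.

For any $q\in\mathcal Q_{\epsilon/2}$, let $\tilde q=\alpha+(1+1/x)(q-\alpha)$. Then
$$x^2\min\tilde q-\max\tilde q\ge\frac{x^2-1}{x}(\max q-\alpha)\ge0,$$
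and the same argument applies to $1-\tilde q$. So $\tilde q\in\mathcal Q_\epsilon$, and $L(\epsilon)\ge(1+1/x)L(\epsilon/2)$.

2. We may assume that the gain is positive. Write the profile as in Lemma 2, assume $\alpha\le\beta$, and take $\rho,\rho'$ as in (4). By (3), $\rho$ maximizes $g$ and $\rho'$ minimizes it. Put
$$\xi=e^{\epsilon'(g(\rho)-g(\rho'))/2},\qquad P=P_i(\rho,r_{-i}),\qquad P'=P_i(\rho',r_{-i}).$$
Equation (3) gives $P/P'=\xi-(\xi-1)P$. When all other scores equal $\rho$ we have $P=\alpha$, so privacy forces $\lambda\ge\xi-(\xi-1)\alpha$.

For every $r_{-i}$ we have $P\ge\alpha$, because an applicant of largest weight has the largest selection probability. Privacy then gives $P'\ge\alpha/\lambda$. Therefore
$$\lambda P'-P\ge P'(\xi-1)(P-\alpha)\ge\frac\alpha\lambda(\xi-1)(P-\alpha).$$
Let $D=q(\rho)/\alpha-1=t\tau(1-E\phi)/\beta\ge t\tau f_{\min}$. Since $P\le\xi P'$, we have $\xi\ge q(\rho)/q(\rho')\ge1+D$. Taking expectations and using (4) yields
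$$1-t\ge\frac{\alpha D^2}{\lambda(\lambda-1)}\ge4c\,\alpha t^2.$$
If $t\ge1/2$, this gives $1-t\ge c\alpha$. If $t<1/2$, the same bound holds because $c\le1/4$. ∎

**Proof of Theorem 4.** Both $\psi$ and $1-\psi$ take values in $[p_-,p_+]$. The vector of pass indicators is therefore $\epsilon$-DP, and the lottery post-processes it.

Assume $\alpha\le\beta$. By Lemma 3 the loss is $\ell(\beta)\le\kappa_{n,m}$. Stirling's bounds give
$$\kappa_{n,m}\le(2\pi n\alpha(1-\alpha))^{-1/2}.$$
This is below $1/2$ for $n\ge3$, and $\kappa_{2,1}=1/2$.

If $\alpha\ge p_-/2$, then $\alpha(1-\alpha)\ge p_-/4$, because $1-\alpha\ge1-\beta\ge p_-$. The loss is then at most $(np_-)^{-1/2}$. If $\alpha<p_-/2$, then $m-1\le(n-1)\beta/2$, and Chebyshev's inequality gives $\ell(\beta)\le\min\{1,4/((n-1)p_-)\}$. In both cases the loss is at most $2((n-1)p_-)^{-1/2}$.

For the supremum, take $R=Y$ with $\Pr\{Y=1\}=\alpha$, and let $A$ be independent of $Y$. Every function is balanced. For $\phi(\rho)=\rho$, we have $G(q_\phi)\to1-\alpha$ as $\epsilon\to\infty$. On the other hand, by (5) no algorithm has gain above
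$$\frac{E\min\{B,m\}}m-\alpha=(1-\alpha)(1-\kappa_{n,m}).\qquad∎$$

**Proof of Lemma 4.** Assume $\alpha\le\beta$ and put $\eta=\tau/8\le1/8$. We may also assume $\eta wn\ge32$. Otherwise the claimed bound exceeds one, and uniform selection suffices.

For integers $N\ge0$ and $s$, define
$$\Gamma(N,s)=\frac{2^N}\eta\exp\{\eta|2s-N|-\eta^2N\},\qquad\omega(N,s)=\binom Ns\Big/\Gamma(N,s).$$
The binomial coefficient is zero unless $0\le s\le N$.

*Step 1: the algorithm.*

1. Independently of the data, draw $k\in\{\lfloor n\beta\rfloor,\lceil n\beta\rceil\}$ with $E(1/k)=1/(n\beta)$. Note that $m\le k\le n$.
2. Round each $\phi(r_i)$ independently to an adjacent point $Z_i\in\{0,\frac12,1\}$, preserving its mean. The applicants with $Z_i=\frac12$ form the reserve. Let $N$ be its size.
3. Set $V_i=\frac12$ in the reserve. Outside it, draw $V_i\sim\mathrm{Bernoulli}(p_-+\tau Z_i)$ independently. Let $s=k-|\{i:V_i=1\}|$.
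4. With probability $1/(1+\omega(N,s))$, set $T=\bot$. Otherwise let the shortlist $T$ consist of $\{i:V_i=1\}$ and a uniformly random $s$-subset of the reserve.
5. Select $m$ applicants uniformly from $T$, or from the whole pool if $T=\bot$.

When the scores are drawn from $\mathsf F$, we have $\Pr\{Z_i=\frac12\}=w$ and $EV_i=\beta$.

*Step 2: adjacent values of $\omega$.* Let $N\ge1$, $s\in\mathbb Z$, $j\in\{0,1\}$ and $\Delta=2s-N$. Write $\Gamma,\omega$ for the values at $(N,s)$, and $\Gamma',\omega'$ for the values at $(N-1,s-j)$. We claim that
$$\Big|\log\frac\Gamma{2\Gamma'}\Big|\le\frac98\eta,\qquad\Big|\log\frac{1+\omega}{1+\omega'}\Big|\le3\eta.\tag{6}$$
The first bound holds because $\Delta$ changes by one and $\eta+\eta^2\le9\eta/8$. For the second there are two cases.

- If $|\Delta|\le\eta N$, then $0<s<N$ and $\binom{N-1}{s-j}/\binom Ns=(1\pm\Delta/N)/2$. Hence $|\log(\omega/\omega')|\le-\log(1-\eta)+9\eta/8\le3\eta$. Adding one to both terms moves their ratio closer to one.
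- If $|\Delta|>\eta N$, then $\binom Ns\le2^N$ gives $\omega\le\eta$. Likewise $\omega'\le\eta e^\eta\le2\eta$. Both $\log(1+\omega)$ and $\log(1+\omega')$ then lie in $[0,2\eta]$.

Put $W=1/(\Gamma(1+\omega))$. For $0\le s\le N$, this is the probability that line 4 forms a shortlist using one specified $s$-subset of the reserve. Since $\frac98\eta+3\eta\le\frac58\tau\le\log(1+\tau)$, the bounds (6) give
$$\frac{W(N,s)}{W(N-1,s-j)}\in\Big[\frac{1-\tau}2,\frac{1+\tau}2\Big]=[p_-,p_+].\tag{7}$$

*Step 3: privacy.* Fix $i$, $k$ and all labels other than $Z_i$. It suffices to show that the probability of each value of $T$ varies by a factor of at most $\lambda$ over the three values of $Z_i$. Mixing over the labels and post-processing then give $\epsilon$-DP.

First fix a $k$-set $T_0$. Let $N_0$ count the reserve members other than $i$, and let $s_0$ count those among them who lie in $T_0$. Let $\Pi$ be the probability that $V_l=\mathbf 1\{l\in T_0\}$ for all $l\ne i$ outside the reserve. Then
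$$\Pr\{T=T_0\}=\begin{cases}\Pi\,p_\pm\,W(N_0,s_0)&\text{if }Z_i\in\{0,1\},\\ \Pi\,W(N_0+1,\ s_0+\mathbf 1\{i\in T_0\})&\text{if }Z_i=\frac12.\end{cases}$$
By (7), all three values lie between $p_-\Pi W(N_0,s_0)$ and $p_+\Pi W(N_0,s_0)$.

For $T=\bot$, condition also on $V_l$ for all $l\ne i$. Let $(N,s)$ be the pair that results when $Z_i=\frac12$. In that case the probability of $\bot$ is $1/(1+\omega(N,s))$. For the other two labels it is
$$\frac p{1+\omega(N-1,s-1)}+\frac{1-p}{1+\omega(N-1,s)},\qquad p\in\{p_-,p_+\}.$$
These two values are within a factor $\lambda$ of each other. By (6), each is within a factor $e^{3\eta}\le1+\tau\le\lambda$ of the first.

*Step 4: the probability of $\bot$.* Draw the scores from $\mathsf F$ and condition on $(k,Z_i,V_i)$ for one applicant $i$. The expected number of other reserve members is $w(n-1)\ge3wn/4$. By Hoeffding's inequality,
$$N\ge\frac{wn}2\qquad\text{and}\qquad\Big|\sum_{l\ne i}(V_l-\beta)\Big|\le\frac{\eta wn}{16}$$
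hold except with probability at most $e^{-w^2n/8}+2e^{-\eta^2w^2n/128}$. Since $\Delta=2(k-\sum_lV_l)$, these inequalities imply
$$|\Delta|\le4+\frac{\eta wn}8\le\frac{\eta wn}4\le\frac{\eta N}2.$$
We use the standard bounds $\binom Ns\ge2^Ne^{-N\,\mathrm{KL}(s/N\,\|\,1/2)}/(N+1)$ and $\mathrm{KL}(x\,\|\,1/2)\le(2x-1)^2$. They give
$$\frac1\omega\le\frac{N+1}\eta\exp\Big\{\frac{\Delta^2}N+\eta|\Delta|-\eta^2N\Big\}\le\frac{n+1}\eta e^{-\eta^2wn/8}.$$
Adding the three terms, we obtain
$$\Pr\{T=\bot\mid k,Z_i,V_i\}\le\chi:=\frac{16n}\tau\exp\Big\{-\frac{\tau^2w^2n}{2^{13}}\Big\}.\tag{8}$$

*Step 5: the profile.* Define
$$d_z=\Pr\{i\text{ is selected}\mid Z_i=z\}-\frac\alpha\beta(p_-+\tau z).$$
Since $E(m/k)=\alpha/\beta$, for $z\in\{0,1\}$ we have
$$d_z=E\{\mathbf 1\{T=\bot\}(\alpha-V_im/k)\mid Z_i=z\}.$$
Now $|\alpha-V_im/k|\le m/k$, so (8) gives $|d_z|\le\chi\alpha/\beta$.

Exactly $m$ applicants are selected, so $Ed_{Z_i}=0$. Hence $|d_{1/2}|\le\zeta:=\chi\alpha/(\beta w)$. The rounding in line 2 preserves means. The profile $q'$ of the algorithm therefore satisfies $\|q'-q_\phi\|_\infty\le\zeta$.

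*Step 6: removing the error.* Let $h=q_\phi-q'$, so that $Eh=0$ and $\max h-\min h\le2\zeta$. If $h=0$, we are done. Otherwise apply Theorem 4 to the normalization of $h$. By (2), this gives a symmetric $\epsilon$-DP lottery with profile $\alpha+Mh$, where
$$M\ge\frac12\,\alpha(1-\alpha)\,\frac\tau{2\zeta}.$$
Run this lottery with probability $\delta=1/(1+M)$, and run the algorithm of Step 1 otherwise. The mixture is symmetric and $\epsilon$-DP. Since $\delta M=1-\delta$, its profile is exactly $\alpha+(1-\delta)(q_\phi-\alpha)$.

Finally, $\beta(1-\alpha)\ge\beta(1-\beta)\ge E\{V_i(1-V_i)\}=w/4$. Therefore
$$\delta\le\frac1M\le\frac{4\chi}{\tau w\beta(1-\alpha)}\le\frac{16\chi}{\tau w^2},$$
which is the claimed bound. ∎

**Proof of Theorem 5.** All the exponential lower bounds follow from Theorem 2.

1. The balanced normalized functions form a compact set that does not depend on $n$ or $m$. By hypothesis none of them is $\{0,1\}$-valued, so $w$ has a positive minimum on this set. Lemma 4 gives $\delta_{n,m}\le e^{-cn}$ for all large $n$ and all $m$. The bound $\delta_{n,m}\le1/2$ covers the remaining $n$ after decreasing $c$.

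2. Only finitely many functions take all their values in $\{p_-,p_+\}$, and the solution set of (1) is convex. Outside the exceptional case, there is therefore a solution $q_\phi$ that is not of this form. If $w>0$, apply Lemma 4. If $w=0$, then $\psi$ takes only the values $p_\pm$. So $q_\phi\ne\psi$, which means $\alpha\ne\beta$. Assuming $\alpha<\beta$, Lemma 3 and Hoeffding's inequality bound the loss of the lottery by $e^{-2(n-1)(\beta-\alpha)^2}$.

In the exceptional case, Theorem 4 gives $\delta_{n,m}=O(n^{-1/2})$. For the lower bound, let $q^*$ be the unique solution. It is nonconstant because $L(\epsilon)>0$. Writing a feasible point of (1) as a convex combination of vertices shows that
$$L(\epsilon)-G(q)\ge c_0\|q-q^*\|_\infty\tag{9}$$
for all feasible $q$, with $c_0>0$ independent of $n$.

Let $q$ be the profile of a perfectly fair $\epsilon$-DP algorithm, and put $\zeta=\|q-q^*\|_\infty$. Take any scores $\rho,\rho'$ with $q^*(\rho)=p_+$ and $q^*(\rho')=p_-$. Set
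$$x=P_i(\rho,r_{-i})-p_+,\qquad y=P_i(\rho',r_{-i})-p_-.$$
Privacy of the events that $i$ is selected and rejected gives $x\le\lambda y$ and $\lambda x\le y$. With $d=y-x$, these read
$$-\frac{\lambda d}{\lambda-1}\le x\le\frac d{\lambda-1}.$$
Hence $d\ge0$ and $|x|,|y|\le\lambda d/(\lambda-1)$. The average of $d$ over $i$ and the other scores is at most $2\zeta$. Every score belongs to some such pair $\rho,\rho'$, so
$$\frac1n\sum_iE\,|P_i(\mathbf R)-q^*(R_i)|\le\frac{2\lambda\zeta}{\lambda-1}.$$
Since $\sum_iP_i=n\alpha$, the left side is at least $E\,|\frac1n\sum_iq^*(R_i)-\alpha|$. The variables $q^*(R_i)$ are i.i.d. with mean $\alpha$ and positive variance. By the central limit theorem this expectation is $\Omega(n^{-1/2})$. Thus $\zeta=\Omega(n^{-1/2})$, and (9) completes the proof. ∎

### Notes on the numerical example

We verify that the untransformed mechanism is never perfectly fair. Let $y=e^{\epsilon/4}>1$, so that the three scores have weights $1,y,y^2$. Let $J$ be the total weight of an applicant's nine competitors. Raising the applicant's score from $0$ to $\frac12$, and from $\frac12$ to $1$, raises the selection probability by
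$$d_1=\frac{(y-1)J}{(1+J)(y+J)},\qquad d_2=\frac{y(y-1)J}{(y+J)(y^2+J)}.$$
The advantage of group $0$ is $0.1\,E(3d_2-d_1)$.

If some competitor has a positive score, then $J\ge y$. This gives $d_1\le d_2$, so $3d_2-d_1\ge2d_2>0$.

The event that all competitors score $0$ has probability $0.4^9$. On it, $3d_2-d_1\ge-0.9(y-1)/(y+9)$.

The event that one competitor scores $\frac12$ and the rest score $0$ has probability $6.75\cdot0.4^9$. On it, $J=y+8$ and $2d_2\ge(y-1)/(y+9)$. This contribution outweighs the negative one, so the advantage is positive for every $\epsilon>0$.

### Other fairness notions

The proofs of Theorems 2–5 use only that the balanced functions form a linear space containing the constants. In the tightness example of Theorem 4, $A$ is independent of $(R,Y)$. These theorems therefore also hold for demographic parity and equalized odds, with "balanced" redefined accordingly. Theorem 1 holds as well, with statement 1 replaced by the existence of a balanced $h$ with $\operatorname{Cov}(Y,h(R))\ne0$.
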